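\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MSE}{\mathrm{MSE}_N}
\newcommand{\dist}{\operatorname{dist}}

\title{A Complete Characterization of Shrinkage Objectives\\
in Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many transfer learning methods penalize the target mean squared error so as to pull the fit toward external knowledge. Wang, Wang, Liu and Si (2025) showed that one such objective, the root mean squared error plus the distance to the span of the source coefficients, arises from Wasserstein distributionally robust optimization (WDRO) with a knowledge-guided transport cost. We extend this equivalence to a necessary and sufficient condition covering all transport costs. A finite function $F(m,\beta)$ of the mean squared error $m$ and the coefficient $\beta$ is a WDRO worst-case risk if and only if $F\ge m$, $F$ is concave in $m$, and $\sqrt{F(r^2,\beta)}$ is a seminorm evaluated at $(r,\beta,1)$. The cost and a worst-case distribution are explicit, and no other jointly convex discrepancy produces further objectives. We also determine every possible dependence on the radius. The class includes ridge and elastic-net shrinkage toward a source. Costs that fix the response, in contrast, produce only square-root objectives with seminorm penalties. For the logistic and hinge losses, the corresponding class consists of the empirical risk plus a nonnegative sublinear penalty.
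\end{abstract}

\section{Introduction}

With a small target sample, it is natural to shrink a regression fit toward coefficients $\theta_1,\dots,\theta_M$ learned elsewhere. Wasserstein distributionally robust optimization (WDRO) can explain what such shrinkage protects against. When a penalized objective equals the worst-case risk over a transport ball, its value bounds the risk under every distribution in that ball, and the bound is sharp.

Wang, Wang, Liu and Si \cite{kg} established such an identity for transfer learning. Let $\Theta$ be the span of the sources. Their knowledge-guided cost $c_{2,\infty}$ charges $\|x'-x\|_q^2$ for moving a covariate, and forbids any change in the response or in a source prediction $\theta_j^\top x$. Their main result \cite[Theorem 1]{kg} is the infimum over $\beta$ of the identity
\begin{equation}\label{eq:kg}
\sup_{\QQ\in\mathcal B_\delta(\PP_N;c_{2,\infty})}\E_\QQ\big[(Y-\beta^\top X)^2\big]
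=\Big(\sqrt{\MSE(\beta)}+\sqrt\delta\,\dist_p(\beta,\Theta)\Big)^2 .
\end{equation}

However, many transfer objectives look different from \eqref{eq:kg}. They have no square root, or they shrink toward a point or a convex hull, or they combine several penalties. In this work, we determine exactly which objectives can stand on the right side of \eqref{eq:kg} when the cost is arbitrary, and we construct a cost for each of them.

\subsection{Related Works}

\subsubsection{Wasserstein DRO}
Blanchet, Kang and Murthy \cite{bkm} represented the square-root lasso as a WDRO problem. Seminorm penalties were treated in \cite{ctz}, and the sequel to \cite{kg} proves the square-root identity for every extended norm on the covariates \cite[Proposition 2.2]{read}. Montiel Olea et al.\ \cite{morvw} obtain it over max-sliced balls for convex penalties that satisfy a subgradient condition. Other Wasserstein orders are studied in \cite{svr}.

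Two earlier constructions give ridge regression without a square root. Li et al.\ \cite{llbn} add martingale constraints to the transport plan. Chu, Lin and Toh \cite{clt} use the cost $\|z'-z\|_2\|z'+z\|_2$, as an application of their sufficient conditions for general costs. Both are instances of the class characterized here.

The converse results that we know of fix a norm cost and characterize the loss or the risk functional \cite{wlm,hlm}. We fix the loss and let the cost vary. Table \ref{tab} gives a comparison.

\subsubsection{Transfer Learning}
Shrinkage toward a source estimate is used in \cite{bastani,lcl}, and shrinkage toward a fitted combination of sources in \cite{lin}. The angle-based method of \cite{gu} adds to a ridge penalty a term that is linear in $\theta^\top\beta$. Our results decide, for each of these types of penalty, whether an exact robust representation exists.

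\begin{table}[ht]
\centering\small
\caption{Exact representations of penalized least squares, with $m=\MSE(\beta)$.}\label{tab}
\smallskip
\begin{tabular}{lllc}
\toprule
Work & Ambiguity set & Objective & Converse over costs\\
\midrule
\cite{kg} & knowledge-guided cost & $(\sqrt m+\text{distance to }\Theta)^2$ & \\
\cite{ctz,read} & extended (semi)norm cost & $(\sqrt m+\text{seminorm})^2$ & \\
\cite{morvw} & max-sliced ball & $(\sqrt m+\text{constant}+\text{penalty})^2$ & \\
\cite{llbn} & martingale transport & ridge & \\
\cite{clt} & general cost & square-root forms, ridge & \\
This work & general cost & all realizable $F(m,\beta)$ & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}
\textbf{Framework:} We introduce transport costs that let the adversary rescale an observation as well as shift it, and compute their worst-case risk exactly (Theorem \ref{thm:formula}). Identity \eqref{eq:kg} is a case without rescaling.
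\textbf{Theory:} We prove that these costs already give every objective that any transport cost, or any jointly convex discrepancy, can give at a fixed radius (Theorem \ref{thm:char}). We then classify the dependence on the radius (Theorem \ref{thm:radii}).
\textbf{Rigidity:} We show that the square root in \eqref{eq:kg} is forced for costs that fix the response or are translation invariant (Theorem \ref{thm:rigid}). A stronger rigidity holds in classification (Theorem \ref{thm:class}).
\textbf{Technicalities:} The converses assume no convexity, symmetry or homogeneity of the cost. They rest on mixing datasets, and on the fact that one observation can have prescribed residuals at two different coefficients.

\begin{example}
Let $\theta$ be a source coefficient, and charge
\[
c\big((x,y),(x',y')\big)=\min_{0\le a\le1}\left\{\frac{\|x'-ax\|_2^2}{1-a^2}\;:\;y'-\theta^\top x'=a\,(y-\theta^\top x)\right\}.
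\]
Under this cost the adversary can never increase the error of the source predictor. Corollary \ref{cor:transfer} shows that
\[
\sup_{\QQ\in\mathcal B_\delta(\PP_N;c)}\E_\QQ\big[(Y-\beta^\top X)^2\big]=\MSE(\beta)+\delta\|\beta-\theta\|_2^2 .
\]
By Theorem \ref{thm:rigid}, no cost that fixes $y$ and no translation-invariant cost has this worst-case risk, even when $\theta=0$.
\end{example}

\subsection{Notations \& Organizations}
We write $z=(x,y)\in\R^{d+1}$ and $w_\beta=(-\beta,1)$, so the residual is $w_\beta^\top z$. A dataset $z_1,\dots,z_N$ has empirical measure $\PP_N$ and $\MSE(\beta)=N^{-1}\sum_i(w_\beta^\top z_i)^2$. For $s\in\R^N$, let $\|s\|_N^2=N^{-1}\sum_is_i^2$. The exponents $p,q\in[1,\infty]$ are conjugate, and $\dist_p$ is distance in the $p$-norm. Seminorms and sublinear functions are finite valued. We use $\min\emptyset=\infty$, $0/0=0$, and $u/0=\infty$ for $u>0$.

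Section \ref{sec:prelim} defines realizability. Section \ref{sec:main} states the results and applies them to transfer learning. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimal Transport Cost}
A \emph{cost} is any lower semicontinuous function $c:\R^{d+1}\times\R^{d+1}\to[0,\infty]$ with $c(z,z)=0$. It is \emph{label preserving} if $c(z,z')=\infty$ whenever $y\ne y'$, and \emph{translation invariant} if it depends only on $z'-z$. The cost $c_{2,\infty}$ has both properties.

A \emph{plan} for a dataset is a list of random points $Z_1',\dots,Z_N'$. Its \emph{budget} is $N^{-1}\sum_i\E\,c(z_i,Z_i')$. Optimal couplings exist \cite[Theorem 4.1]{villani}, so the transport ball $\mathcal B_\delta(\PP_N;c)$ consists of the measures $N^{-1}\sum_i\mathrm{Law}(Z_i')$ given by plans of budget at most $\delta$.

\subsection{Distributionally Robust Optimization}
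A \emph{convex ambiguity rule} assigns to each empirical measure $\PP$ a set $\mathcal A(\PP)$ of distributions such that $\PP\in\mathcal A(\PP)$ and
\begin{equation}\label{eq:rule}
\QQ\in\mathcal A(\PP),\ \ \QQ'\in\mathcal A(\PP')\quad\Longrightarrow\quad
\tfrac12(\QQ+\QQ')\in\mathcal A\big(\tfrac12(\PP+\PP')\big).
\end{equation}
Balls of a fixed radius form such a rule for every jointly convex discrepancy that vanishes on the diagonal. Examples are transport costs with or without martingale constraints, $f$-divergences, maximum mean discrepancies, and the squared max-sliced $2$-Wasserstein distance.

\begin{definition}\label{def:real}
An \emph{objective} is a function $F:[0,\infty)\times\R^d\to[0,\infty)$. A rule $\mathcal A$ \emph{realizes} $F$ if, for every $N$, every dataset and every $\beta$,
\[
\sup_{\QQ\in\mathcal A(\PP_N)}\E_\QQ\big[(Y-\beta^\top X)^2\big]=F\big(\MSE(\beta),\beta\big).
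\]
A cost $c$ realizes $F$ \emph{at radius $\delta$} if the rule $\mathcal B_\delta(\,\cdot\,;c)$ does.
\end{definition}

Thus $F$ may depend on the sources in any way, and it depends on the target data through the mean squared error. The identity is required at each $\beta$, as in \eqref{eq:kg}. This is equivalent to requiring equal optimal values under every constraint on $\beta$.

\subsection{Affine Seminorms}
We call $R:\R^n\to[0,\infty)$ an \emph{affine seminorm} if $R(\xi)=\rho(\xi,1)$ for a seminorm $\rho$ on $\R^{n+1}$. Equivalently, $R$ is a finite-valued supremum of absolute values of affine functions (Lemma \ref{lem:aff}). Examples are $\|A\xi-b\|$ for any norm, the distance to an affine subspace, and sums of these.

\section{Shrinkage Objectives of Wasserstein DRO}\label{sec:main}

\subsection{Scale-and-Shift Transport Cost}
Let $K\subset[0,\infty)\times\R^{d+1}$ be compact, contain $(1,0)$, and be invariant under $(a,k)\mapsto(a,-k)$. A pair $(a,k)\in K$ allows the adversary to multiply an observation by $a$ and then shift it along $k$. Define, for $r\ge0$,
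\begin{align}
c_K(z,z')&=\min\big\{t\ge0:\ z'=az+\sqrt t\,k\ \text{ for some }(a,k)\in K\big\},\label{eq:cK}\\
H_K(r,w)&=\max_{(a,k)\in K}\big(ar+k^\top w\big).\notag
\end{align}
We call $K$ \emph{admissible} if, in addition, $m\mapsto H_K(\sqrt m,w_\beta)^2$ is concave on $[0,\infty)$ for every $\beta$.

\subsection{Linear Regression}

\subsubsection{Exact Representation}

\begin{theorem}[Linear Regression with Scale-and-Shift Costs]\label{thm:formula}
If $K$ is admissible, then $c_K$ is a cost, and for every dataset, $\delta>0$ and $\beta$,
\[
\max_{\QQ\in\mathcal B_\delta(\PP_N;c_K)}\E_\QQ\big[(Y-\beta^\top X)^2\big]
=H_K\Big(\sqrt{\MSE(\beta)},\,\sqrt\delta\,w_\beta\Big)^2 .
\]
If $(a,k)$ attains the maximum defining $H_K$ on the right, then a worst-case distribution is the empirical measure of the points $az_i+\sqrt\delta\,e_ik$. Here $e_i=w_\beta^\top z_i/\sqrt{\MSE(\beta)}$, or $e_i=1$ if $\MSE(\beta)=0$.
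\end{theorem}

For $K=\{1\}\times\{(u,0):\|u\|_q\le1,\ u\perp\Theta\}$ we have $c_K=c_{2,\infty}$. The standard duality formula
\begin{equation}\label{eq:dual}
\max\{\beta^\top u:\|u\|_q\le1,\ u\perp\Theta\}=\dist_p(\beta,\Theta)
\end{equation}
then recovers \eqref{eq:kg}. Our main result says that Theorem \ref{thm:formula} accounts for all realizable objectives.

\begin{theorem}[Characterization of Realizable Objectives]\label{thm:char}
Fix $\delta>0$. For an objective $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some cost realizes $F$ at radius $\delta$.
\item[(b)] Some convex ambiguity rule realizes $F$.
\item[(c)] $F(m,\beta)\ge m$, $F$ is concave in $m$, and $G(r,\beta)=\sqrt{F(r^2,\beta)}$ is an affine seminorm on $\R\times\R^d$.
\end{enumerate}
In this case the set
\[
K_F=\big\{(a,k):\ a\ge0,\ \ a|r|+|k^\top w_\beta|\le G(r,\beta)\ \text{ for all }r,\beta\big\}
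\]
is admissible, $F(m,\beta)=H_{K_F}(\sqrt m,w_\beta)^2$, and the cost $\delta\,c_{K_F}$ realizes $F$ at radius $\delta$.
\end{theorem}

We call such objectives \emph{realizable}. Theorem \ref{thm:char} concerns one radius. When a single cost must serve all radii, exactly one further mechanism appears: part of the budget can be spent on an additive penalty.

\begin{theorem}[Dependence on the Radius]\label{thm:radii}
Let $(F_\delta)_{\delta>0}$ be objectives. There is a cost that realizes $F_\delta$ at radius $\delta$ for every $\delta>0$ if and only if
\begin{equation}\label{eq:radii}
F_\delta(m,\beta)=\max_{0\le t\le\delta}\Big\{H_K\big(\sqrt m,\sqrt t\,w_\beta\big)^2+R_{\delta-t}(\beta)^2\Big\},
\end{equation}
where $K$ is admissible, each $R_t$ is an affine seminorm on $\R^d$, and $t\mapsto R_t(\beta)^2$ is continuous, concave and nondecreasing on $[0,\infty)$ for every $\beta$.
\end{theorem}

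\subsubsection{Label-Preserving and Translation-Invariant Costs}
The costs in \cite{kg,read} are label preserving and translation invariant. Each of these properties alone determines the form of the objective.

\begin{theorem}[Rigidity of the Square-Root Form]\label{thm:rigid}
Fix $\delta>0$ and an objective $F$.
\begin{enumerate}
\item[(i)] Some label-preserving cost realizes $F$ at radius $\delta$ if and only if $F(m,\beta)=(\sqrt m+R(\beta))^2$ for a seminorm $R$.
\item[(ii)] Some translation-invariant cost realizes $F$ at radius $\delta$ if and only if $F(m,\beta)=(\sqrt m+R(\beta))^2$ for an affine seminorm $R$.
\end{enumerate}
Moreover, every such cost $c$ satisfies
\begin{equation}\label{eq:minimal}
\delta\,\big(w_\beta^\top(z'-z)\big)^2\le R(\beta)^2\,c(z,z')\qquad\text{for all }\beta,
\end{equation}
whenever $c(z,z')<\infty$ and, in case (i), $y\neq0$.
\end{theorem}

The ``if'' parts are essentially the known extended-norm identities \cite{bkm,ctz,read}. The new content is the converse and \eqref{eq:minimal}. In particular, a label-preserving representation of ridge regression needs something beyond a transport budget, such as the martingale constraint of \cite{llbn}.

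\begin{remark}
The constraints in $c_{2,\infty}$ are necessary. Suppose that a label-preserving cost $c$ gives the right side of \eqref{eq:kg} at one radius, and let $y\ne0$ and $c(z,z')<\infty$. Taking $\beta\in\Theta$ in \eqref{eq:minimal} gives $x'-x\perp\Theta$. Using $\dist_p(\beta,\Theta)\le\|\beta\|_p$ gives $\|x'-x\|_q^2\le c(z,z')$. Hence $c(z,\cdot)\ge c_{2,\infty}(z,\cdot)$. On datasets with nonzero responses, the ball of \cite{kg} therefore contains every other label-preserving ball that realizes the same objective.
\end{remark}

\subsubsection{Transfer Learning Objectives}
Let $\theta_0$ be a source whose scale is trusted, and let $\Theta$ span the sources whose scales are not. Put $D(\beta)=\dist_p(\beta,\theta_0+\Theta)$. For $\Delta=(u,v)\in\R^d\times\R$, put
\[
c_0(\Delta)=\begin{cases}\|u\|_q^2&\text{if }u\perp\Theta\text{ and }v=\theta_0^\top u,\\ \infty&\text{otherwise.}\end{cases}
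\]

\begin{corollary}[From Square-Root to Ridge-Type Transfer]\label{cor:transfer}
Let $1\le\nu\le2$ and $1/\nu+1/\nu'=1$. Set $c(z,z')=c_0(z'-z)$ if $\nu=1$, and otherwise
\[
c(z,z')=\min_{0\le a\le1}\frac{c_0(z'-az)}{(1-a^{\nu'})^{2/\nu'}} .
\]
Then, for all $\delta>0$ and $\beta$,
\[
\max_{\QQ\in\mathcal B_\delta(\PP_N;c)}\E_\QQ\big[(Y-\beta^\top X)^2\big]
=\Big(\MSE(\beta)^{\nu/2}+\delta^{\nu/2}D(\beta)^\nu\Big)^{2/\nu}.
\]
If $\Theta\ne\R^d$ and $2<\nu<\infty$, the right side is not realizable.
\end{corollary}

The case $\nu=1$, $\theta_0=0$ is \eqref{eq:kg}. The case $\nu=2$ gives $\MSE(\beta)+\delta D(\beta)^2$. Taking also $p=2$, $\Theta=\{0\}$ and $\theta_0=(\eta/\delta)\theta$ gives the angle-based objective $\MSE(\beta)+\delta\|\beta\|_2^2-2\eta\theta^\top\beta$ of \cite{gu}, up to an additive constant.

Adding a constant to a penalty does not change the estimator, so we allow one in the next result.

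\begin{corollary}[General Penalties]\label{cor:pen}\leavevmode
\begin{enumerate}
\item[(i)] Let $R:\R^d\to\R$. There is a constant $C$ such that $R+C\ge0$ and $(\sqrt m+R(\beta)+C)^2$ is realizable if and only if $R$ is convex and $R-\sigma$ is bounded for some seminorm $\sigma$.
\item[(ii)] For $\Pi\ge0$, the objective $m+\Pi(\beta)$ is realizable if and only if $\sqrt\Pi$ is an affine seminorm. This holds for
\[
\Pi(\beta)=\lambda\|\beta-\theta\|_2^2+\sigma(\beta-\theta)+\frac1{4\lambda}\max_{g\in\partial\sigma(0)}\|g\|_2^2
\]
for every $\lambda>0$, every $\theta$ and every sublinear $\sigma$.
\end{enumerate}
\end{corollary}

Part (i) covers the distance to the convex hull of the sources, and the penalties $\sum_j\lambda_j\|\beta-\theta_j\|_1$ with $\lambda_j\ge0$. Part (ii) covers the elastic net centered at a source. The ridge term in (ii) cannot be dropped, as the lasso shows.

\begin{prop}[The Lasso Objective]\label{prop:lasso}
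Fix $\lambda>0$, $\theta$, and a dataset whose design matrix satisfies $0<\operatorname{rank}\mathbf X<d$. There is no nonempty set of distributions whose worst-case squared loss is, for all $\beta$, a real-valued strictly increasing function of $\MSE(\beta)+\lambda\|\beta-\theta\|_1$.
\end{prop}

This is a statement about the objective. It does not prevent a lasso solution from solving a square-root problem at a data-dependent radius.

\subsection{Binary Classifications}
Now let $y\in\{-1,1\}$, and define costs and rules on $\R^d\times\{-1,1\}$ as before. Write $\xi=-yx$. The loss is $\ell(\beta^\top\xi)$, where $\ell(u)=\log(1+e^u)$ (logistic) or $\ell(u)=(1+u)^+$ (hinge). Let $L_N(\beta)$ be its empirical mean. Here arbitrary ambiguity rules give nothing beyond additive penalties.

\begin{theorem}[Binary Classification]\label{thm:class}
Let $d\ge2$. Suppose that the worst-case risk of a convex ambiguity rule is finite and equals $F(L_N(\beta),\beta)$ for all datasets and all $\beta$. Then it equals $L_N(\beta)+R(\beta)$ for a nonnegative sublinear function $R$. Conversely, for every such $R$, the cost
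\[
c\big((x,y),(x',y')\big)=\min\{t\ge0:\ y'=y,\ \ \xi'-\xi\in t\,\partial R(0)\}
\]
has worst-case risk $L_N(\beta)+\delta R(\beta)$ at every radius $\delta>0$.
\end{theorem}

The second statement for seminorms $R$ is known \cite[Theorem 3]{kg}, \cite[Proposition 2.3]{read}. Theorem \ref{thm:class} also admits the distance to the cone $\{\sum_j\kappa_j\theta_j:\kappa_j\ge0\}$, which trusts the signs of the sources but not their scales. By Corollary \ref{cor:pen}(i), square-root regression admits this penalty only when the cone is a subspace.

\section{Conclusion}
We have characterized the penalized least-squares objectives that are worst-case risks over transport balls, at one radius and at all radii, and have given a cost for each. The square-root seminorm objectives of knowledge-guided WDRO are exactly those available with a fixed response. Our converses concern finite objectives as in Definition \ref{def:real}. Penalties that depend on the target design, and equivalences that hold only at the minimizer, remain to be classified.

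\begin{thebibliography}{99}\small
\bibitem{bastani} H. Bastani. Predicting with proxies: Transfer learning in high dimension. \emph{Management Science} 67, 2021.
\bibitem{bd} F. Bernstein and G. Doetsch. Zur Theorie der konvexen Funktionen. \emph{Math. Ann.} 76, 1915.
\bibitem{bc} D. Bertsimas and M. S. Copenhaver. Characterization of the equivalence of robustification and regularization in linear and matrix regression. \emph{European J. Oper. Res.} 270, 2018.
\bibitem{bkm} J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.} 56, 2019.
\bibitem{clt} H. T. M. Chu, M. Lin and K.-C. Toh. Wasserstein distributionally robust optimization and its tractable regularization formulations. arXiv:2402.03942, 2024.
\bibitem{ctz} H. T. M. Chu, K.-C. Toh and Y. Zhang. On regularized square-root regression problems: Distributionally robust interpretation and fast computations. \emph{J. Mach. Learn. Res.} 23, 2022.
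\bibitem{gu} T. Gu, Y. Han and R. Duan. Robust angle-based transfer learning in high dimensions. \emph{J. R. Stat. Soc. B}, 2025.
\bibitem{hlm} C. Huang, J. Y.-M. Li and T. Mao. When Wasserstein DRO reduces exactly: Complete characterizations of projection equivalence and regularization. Optimization Online, 2025, revised 2026.
\bibitem{llbn} J. Li, S. Lin, J. Blanchet and V. A. Nguyen. Tikhonov regularization is optimal transport robust under martingale constraints. arXiv:2210.01413, 2022.
\bibitem{lcl} S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{lin} Z. Lin, J. Zhao, F. Wang and H. Wang. Profiled transfer learning for high dimensional linear model. arXiv:2406.00701, 2024.
\bibitem{morvw} J. L. Montiel Olea, C. Rush, A. Velez and J. Wiesel. The out-of-sample prediction error of the $\sqrt{\text{LASSO}}$ and related estimators. arXiv:2211.07608, 2022.
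\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{ske} S. Shafieezadeh-Abadeh, D. Kuhn and P. Mohajerin Esfahani. Regularization via mass transportation. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{svr} E. Stefansson, D. V\"avinggren and A. H. Ribeiro. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449, 2026.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{read} Z. Wang, N. Si and M. Liu. Representation-aware distributionally robust optimization: A knowledge transfer framework. arXiv:2509.09371, version of July 2026.
\bibitem{kg} Z. Wang, Z. Wang, M. Liu and N. Si. Knowledge-guided Wasserstein distributionally robust optimization. arXiv:2502.08146, 2025.
\bibitem{wlm} Q. Wu, J. Y.-M. Li and T. Mao. On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716, 2022.
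\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proof of Results in Regression}

The worst-case plan in the first proof shifts each observation in proportion to its residual, as in \cite{bc,morvw}. We combine this shift with a rescaling.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:formula}}]
Since $[0,t_0]\times K$ is compact, the minimum in \eqref{eq:cK} is attained when finite, and each set $\{c_K\le t_0\}$ is closed. Since $(1,0)\in K$, we have $c_K(z,z)=0$. So $c_K$ is a cost.

Fix $\beta$, and put $w=w_\beta$ and
\[
\Phi(m,t)=H_K(\sqrt m,\sqrt t\,w)^2=\max_{(a,k)\in K}\big(a\sqrt m+\sqrt t\,|k^\top w|\big)^2 ,
\]
where the second equality uses the symmetry of $K$. The function $\Phi$ is continuous on $[0,\infty)^2$ and nondecreasing in $t$. For $t>0$ we have $\Phi(m,t)=t\,\Phi(m/t,1)$, which is the perspective of a concave function. Hence $\Phi$ is jointly concave.

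If $z'=az+\sqrt t\,k$ with $(a,k)\in K$, then $(w^\top z')^2\le\Phi((w^\top z)^2,t)$. For any plan of budget at most $\delta$, Jensen's inequality therefore gives
\[
\frac1N\sum_i\E(w^\top Z_i')^2\le\frac1N\sum_i\E\,\Phi\big((w^\top z_i)^2,c_K(z_i,Z_i')\big)\le\Phi(\MSE(\beta),\delta).
\]

For the plan in the statement, write $m=\MSE(\beta)$ and $z_i'=az_i+\sqrt\delta\,e_ik$. By symmetry of $K$, we have $c_K(z_i,z_i')\le\delta e_i^2$. Also $w^\top z_i'=e_i(a\sqrt m+\sqrt\delta\,k^\top w)$. Since $N^{-1}\sum_ie_i^2=1$, this plan has budget at most $\delta$ and risk $\Phi(m,\delta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:char}}]
Transport balls satisfy \eqref{eq:rule}, because couplings can be mixed. So (a) implies (b).

\smallskip\noindent\emph{(b) implies (c).}
The one-point dataset $(0,\sqrt m)$ has mean squared error $m$ at every $\beta$. Thus $\PP\in\mathcal A(\PP)$ gives $F\ge m$, and \eqref{eq:rule} shows that $F$ is midpoint concave in $m$.

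For a one-point dataset $z$, let $S_z(w)$ be the supremum of $(\E_\QQ(w^\top Z)^2)^{1/2}$ over its ambiguity set. This function of $w\in\R^{d+1}$ is subadditive and absolutely homogeneous. It is finite at the vectors $w_\beta$, which span $\R^{d+1}$, so it is a seminorm. By hypothesis,
\begin{equation}\label{eq:slice}
G(w_\beta^\top z,\beta)=S_z(w_\beta)\qquad\text{for all }z,\beta .
\end{equation}
If $\beta_1\ne\beta_2$, then $w_{\beta_1}$ and $w_{\beta_2}$ are linearly independent. Hence
\begin{equation}\label{eq:two}
\text{for all }r_1,r_2\text{ there is a }z\text{ with }w_{\beta_1}^\top z=r_1\text{ and }w_{\beta_2}^\top z=r_2 .
\end{equation}

We first show that $G$ is convex. Let $\lambda\in(0,1)$. If $\beta_1\ne\beta_2$, then \eqref{eq:slice} and \eqref{eq:two} give
\[
G\big(\lambda r_1+(1-\lambda)r_2,\ \lambda\beta_1+(1-\lambda)\beta_2\big)\le\lambda G(r_1,\beta_1)+(1-\lambda)G(r_2,\beta_2).
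\]
If $\beta_1=\beta_2=\beta$, apply this inequality to $\beta+(1-\lambda)\varepsilon v$ and $\beta-\lambda\varepsilon v$ with $v\ne0$, and let $\varepsilon\to0$. The limit is justified because $G(r,\cdot)$ is continuous, by \eqref{eq:slice} with $z=(0,r)$. So $G$ is finite and convex, hence continuous. Then $F$ is continuous and midpoint concave in $m$, hence concave in $m$.

Next let $G$ be differentiable at $(r_1,\beta_1)$, with tangent affine function $L$. We claim that $|L|\le G$. Take $(r_2,\beta_2)$ with $\beta_2\ne\beta_1$, and take $z$ as in \eqref{eq:two}. By the Hahn--Banach theorem there is a $\zeta$ with $|\zeta^\top w|\le S_z(w)$ for all $w$ and $\zeta^\top w_{\beta_1}=S_z(w_{\beta_1})$. By \eqref{eq:slice}, the affine function $\beta\mapsto\zeta^\top w_\beta$ lies below $\beta\mapsto G(w_\beta^\top z,\beta)$ and touches it at $\beta_1$. The latter function is differentiable at $\beta_1$, with tangent $\beta\mapsto L(w_\beta^\top z,\beta)$. The two affine functions must therefore coincide, and
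\[
|L(r_2,\beta_2)|=|\zeta^\top w_{\beta_2}|\le S_z(w_{\beta_2})=G(r_2,\beta_2).
\]
Continuity covers the case $\beta_2=\beta_1$, which proves the claim.

A finite convex function is differentiable on a dense set and has locally bounded gradients \cite[Theorems 25.5 and 24.7]{rock}. It is therefore the supremum of its tangents at points of differentiability. Thus $G=\sup_L|L|$, and $G$ is an affine seminorm by Lemma \ref{lem:aff}.

\smallskip\noindent\emph{(c) implies (a).}
The set $K_F$ is closed and symmetric in $k$. It contains $(1,0)$ because $G\ge|r|$. It is bounded because $a\le G(1,0)$ and $|k^\top w_\beta|\le G(0,\beta)$ for all $\beta$. By definition, $H_{K_F}(r,w_\beta)\le G(r,\beta)$ for $r\ge0$.

Given $r_1\ge0$ and $\beta_1$, Lemma \ref{lem:aff} provides an affine function $L(r,\beta)=ar+k^\top w_\beta$ with $|L|\le G$ and $L(r_1,\beta_1)=G(r_1,\beta_1)$. As $G$ is even in $r$, we get $(|a|,k)\in K_F$, so $H_{K_F}(r_1,w_{\beta_1})\ge G(r_1,\beta_1)$. Therefore $H_{K_F}(\sqrt m,w_\beta)^2=F(m,\beta)$, and $K_F$ is admissible. Finally, $\mathcal B_\delta(\PP_N;\delta c_{K_F})=\mathcal B_1(\PP_N;c_{K_F})$, and Theorem \ref{thm:formula} applies.
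\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:radii}}]
\emph{Sufficiency.} Let $C_t=\{b:|b^\top w_\beta|\le R_t(\beta)\text{ for all }\beta\}$. By Lemma \ref{lem:aff}, $\max_{b\in C_t}b^\top w_\beta=R_t(\beta)$. Define $c(z,z')$ as the minimum of $t+t'$ over $t,t'\ge0$ for which
\[
z'=\alpha\,(az+\sqrt t\,k)+\alpha'b\qquad\text{with }(a,k)\in K,\ \ b\in C_{t'},\ \ \alpha^2+\alpha'^2=1 .
\]
Since $R_t$ is continuous and nondecreasing in $t$, the parameters with $t+t'\le t_0$ form a compact set. So $c$ is a cost, as in the proof of Theorem \ref{thm:formula}.

Fix $\beta$, let $\Phi$ be as in that proof, and let $\Psi(m,\delta)$ be the right side of \eqref{eq:radii} for $m,\delta\ge0$. It is continuous and nondecreasing in $\delta$. It is jointly concave, being a partial maximum of a concave function over a convex set. By Cauchy--Schwarz, a representation of $z'$ as above gives
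\[
(w_\beta^\top z')^2\le\Phi\big((w_\beta^\top z)^2,t\big)+R_{t'}(\beta)^2\le\Psi\big((w_\beta^\top z)^2,t+t'\big).
\]
Jensen's inequality now bounds the worst-case risk by $\Psi(m,\delta)$, where $m=\MSE(\beta)$.

For equality, let $t$ attain the maximum in \eqref{eq:radii}. Let $(a,k)$ attain $H=H_K(\sqrt m,\sqrt t\,w_\beta)$, and let $b\in C_{\delta-t}$ satisfy $b^\top w_\beta=R_{\delta-t}(\beta)$. With $e_i$ as in Theorem \ref{thm:formula}, move $z_i$ to $\alpha_i(az_i+\sqrt t\,e_ik)+\alpha_i'b$. Here $(\alpha_i,\alpha_i')$ is a unit vector parallel to $(e_iH,R_{\delta-t}(\beta))$, and is arbitrary if that vector is zero. This move costs at most $te_i^2+\delta-t$ and gives squared residual $e_i^2H^2+R_{\delta-t}(\beta)^2$. Averaging over $i$ proves equality.

\smallskip\noindent\emph{Necessity.}
Each $F_\delta$ satisfies Theorem \ref{thm:char}(c). For $t>0$ put $R_t(\beta)=\sqrt{F_t(0,\beta)}$, an affine seminorm. Its square is the worst-case risk for the one-point dataset $z=0$. It is nondecreasing in $t$, and it is concave in $t$ because plans can be mixed. Put $R_0=\lim_{t\downarrow0}R_t$. By Lemma \ref{lem:aff}, the family $(R_t)_{t\ge0}$ has the required properties.

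Mixing two datasets together with their plans shows that $n\mapsto F_n(nm,\beta)$ is midpoint concave for real $n>0$. It is nonnegative, hence concave \cite{bd}, and so $F_n(nm,\beta)/n$ is nonincreasing in $n$. Let $F^\infty(m,\beta)$ be the limit as $n\to\infty$. Each function $F_n(nm,\beta)/n$ satisfies (c), and so does $F^\infty$ by Lemma \ref{lem:aff}. Hence $F^\infty(m,\beta)=H_K(\sqrt m,w_\beta)^2$ for an admissible $K$.

Fix $m$ and $\beta$. For $N\ge2$ and $t>0$, define
\[
f_N(t)=\frac1NF_{Nt}(Nm,\beta),\qquad g_N(t)=\frac{N-1}N\,R_{Nt/(N-1)}(\beta)^2 .
\]
These functions are nondecreasing. As $N\to\infty$ they converge pointwise on $t>0$ to
\[
f(t)=tF^\infty(m/t,\beta)=H_K(\sqrt m,\sqrt t\,w_\beta)^2,\qquad g(t)=R_t(\beta)^2,
\]
and the rightmost expressions for $f$ and $g$ are continuous on $[0,\delta]$.

Consider the dataset with one point $(0,\sqrt{Nm})$ and $N-1$ points at the origin. Its mean squared error is $m$. Dividing the budget between the two groups gives
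\[
F_\delta(m,\beta)=\sup_{0<t<\delta}\{f_N(t)+g_N(\delta-t)\}.
\]
The endpoints can be omitted. Indeed, executing a plan with probability $1-\varepsilon$, and otherwise not moving, leaves spare budget for both groups and changes the risk by $O(\varepsilon)$.

Letting $N\to\infty$ at fixed $t$ gives $F_\delta(m,\beta)\ge\max_{0\le t\le\delta}\{f(t)+g(\delta-t)\}$. For the reverse inequality, let $t_j=j\delta/J$. Monotonicity gives
\[
F_\delta(m,\beta)\le\max_{0\le j<J}\{f_N(t_{j+1})+g_N(\delta-t_j)\},
\]
in which all arguments are positive. Let $N\to\infty$ and then $J\to\infty$ to obtain \eqref{eq:radii}.
\end{proof}

The next lemma turns an identity at one radius into a pointwise bound on the cost.

\begin{lemma}\label{lem:linear}
Fix a cost $c$, numbers $\delta>0$ and $\kappa\ge0$, and vectors $w$ and $e\ne0$ in $\R^{d+1}$. For $s\in\R^N$ and a plan for the dataset $(s_ie)_{i\le N}$, put $T_i=w^\top(Z_i'-s_ie)$. Assume that the $T_i$ are integrable whenever the budget is finite, and let
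\[
\Lambda(s,t)=\sup\Big\{\frac1N\sum_is_i\,\E T_i:\ \text{budget}\le t\Big\}.
\]
If $\Lambda(s,\delta)=\kappa\|s\|_N$ for all $N$ and $s$, then for every real $u\ne0$ and every $z'$ with $c(ue,z')<\infty$,
\[
\operatorname{sgn}(u)\,w^\top(z'-ue)\le\kappa\sqrt{c(ue,z')/\delta}.
\]
\end{lemma}

\begin{proof}
The value $\Lambda(s,t)$ depends on $s$ only through its empirical distribution. For rational $\pi\in(0,1]$, repeat the list $s$ and append zeros, so that the copies of $s$ have total weight $\pi$. Call the result $\tilde s$. The added points contribute nothing to the sum and can stay in place for free. Hence
\[
\pi\,\Lambda(s,\delta/\pi)=\Lambda(\tilde s,\delta)=\kappa\sqrt\pi\,\|s\|_N .
\]
By monotonicity in $t$, it follows that
\begin{equation}\label{eq:large}
\Lambda(s,t)=\kappa\|s\|_N\sqrt{t/\delta}\qquad\text{for all }t\ge\delta .
\end{equation}

Let $t>c(ue,z')$, and choose $b>0$ with $b^2t\ge2\delta$. For the list $(u,bu)$, move the first point to $z'$, and apply to the second any plan of budget at most $b^2t$. The overall budget is at most $(1+b^2)t/2$, a number that exceeds $\delta$. Applying \eqref{eq:large} to the lists $(bu)$ and $(u,bu)$ gives
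\[
\tfrac12\,u\,w^\top(z'-ue)+\tfrac12\,\kappa|u|\,b^2\sqrt{t/\delta}\ \le\ \tfrac12\,\kappa|u|\,(1+b^2)\sqrt{t/\delta}.
\]
Cancel the terms in $b^2$, divide by $|u|/2$, and let $t\downarrow c(ue,z')$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rigid}}]
For the ``if'' parts, take $K=\{1\}\times\{k:|k^\top w_\beta|\le R(\beta)\text{ for all }\beta\}$. Lemma \ref{lem:aff} gives $H_K(r,w_\beta)=r+R(\beta)$, so $K$ is admissible. By Theorem \ref{thm:formula}, the translation-invariant cost $\delta c_K$ realizes $F$. If $R$ is a seminorm, then $R(0)=0$ forces the last coordinate of $k$ to vanish, so this cost is label preserving.

Now let $c$ realize $F$ at radius $\delta$, and let $G$ be as in Theorem \ref{thm:char}. Fix $\beta$, and put $w=w_\beta$ and $g(r)=G(r,\beta)$. In case (i) let $e=(x_0,1)$ with $x_0$ arbitrary. In case (ii) let $e=(0,1)$. In the notation of Lemma \ref{lem:linear}, we claim that
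\begin{equation}\label{eq:tau}
\sup_{\text{budget}\le\delta}\ \frac1N\sum_i\E(\tau s_i+T_i)^2=g\big(|\tau|\,\|s\|_N\big)^2\qquad\text{for all }s\text{ and all }\tau\in\R .
\end{equation}
The point of the claim is that the set of plans does not depend on $\tau$.

In case (ii), the datasets $(s_ie)$ and $(\tau s_ie)$ allow the same displacements at the same cost. So \eqref{eq:tau} is Definition \ref{def:real} for the second dataset.

In case (i), the loss at the zero coefficient is $y^2$, which no plan of finite budget changes. Hence $G(0,0)=0$, and $G$ is a seminorm by Lemma \ref{lem:aff}. Let $h=\tau+\beta^\top x_0$, and suppose that $h\ne0$. At the coefficient $\beta/h$, the point $s_ie$ has residual $\tau s_i/h$, and $Z_i'$ has residual $(\tau s_i+T_i)/h$. So the left side of \eqref{eq:tau} equals
\[
h^2\,G\big(|\tau|\|s\|_N/h,\ \beta/h\big)^2=g(|\tau|\|s\|_N)^2 .
\]
The one value of $\tau$ with $h=0$ follows by continuity, since the square root of the left side of \eqref{eq:tau} is $\|s\|_N$-Lipschitz in $\tau$. This proves the claim.

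At $\tau=0$, \eqref{eq:tau} says that
\begin{equation}\label{eq:zero}
\sup_{\text{budget}\le\delta}\frac1N\sum_i\E T_i^2=g(0)^2 .
\end{equation}
A plan of finite budget, executed with small probability, has budget at most $\delta$. Hence its $T_i$ are square integrable.

By $F\ge m$, \eqref{eq:tau}, \eqref{eq:zero} and the triangle inequality, $r\le g(r)\le r+g(0)$ for $r\ge0$. The function $g(r)-r$ is thus convex and bounded on $[0,\infty)$. It is therefore nonincreasing, with a limit $\kappa\in[0,g(0)]$.

Expand the square in \eqref{eq:tau}, subtract $\tau^2\|s\|_N^2$, and divide by $2|\tau|$. By \eqref{eq:zero}, the terms in $T_i^2$ contribute at most $g(0)^2/(2|\tau|)$. Letting $\tau\to\pm\infty$ gives
\[
\sup_{\text{budget}\le\delta}\ \pm\frac1N\sum_is_i\,\E T_i=\kappa\|s\|_N .
\]
Lemma \ref{lem:linear}, applied to $w$ and to $-w$, yields
\begin{equation}\label{eq:point}
\delta\,\big(w^\top(z'-ue)\big)^2\le\kappa^2\,c(ue,z')\qquad\text{if }u\ne0\text{ and }c(ue,z')<\infty .
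\end{equation}
Inserting \eqref{eq:point} into \eqref{eq:zero} with $N=1$ and $s_1=1$ gives $g(0)\le\kappa$. Hence $g(r)=r+g(0)$ for all $r\ge0$.

We conclude that $F=(\sqrt m+R)^2$ with $R(\beta)=G(0,\beta)$. This $R$ is an affine seminorm, and is a seminorm in case (i). Finally, \eqref{eq:point} with $\kappa=R(\beta)$ gives \eqref{eq:minimal}. In case (i), every $z$ with $y\ne0$ has the form $u(x_0,1)$ with $u\ne0$. In case (ii), we can translate $z$ to $e$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:transfer}}]
Let $C=\{k:c_0(k)\le1\}$. For $k=(u,\theta_0^\top u)$ we have $k^\top w_\beta=(\theta_0-\beta)^\top u$. So $\max_{k\in C}k^\top w_\beta=D(\beta)$ by \eqref{eq:dual}. Take $K=\{1\}\times C$ if $\nu=1$, and otherwise
\[
K=\big\{\big(a,(1-a^{\nu'})^{1/\nu'}k\big):\ 0\le a\le1,\ k\in C\big\}.
\]
Then $c_K=c$, and the duality of $\ell_\nu$ and $\ell_{\nu'}$ in the plane gives $H_K(r,\sqrt\delta\,w_\beta)=(r^\nu+\delta^{\nu/2}D(\beta)^\nu)^{1/\nu}$.

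For $b\ge0$, the function $m\mapsto(m^{\nu/2}+b)^{2/\nu}$ has derivative $(1+bm^{-\nu/2})^{2/\nu-1}$. It is concave if $\nu\le2$, and then Theorem \ref{thm:formula} applies. It is strictly convex if $\nu>2$ and $b>0$, and then Theorem \ref{thm:char}(c) fails.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:pen}}]
(i) By Theorem \ref{thm:char}, the objective is realizable exactly when $R+C$ is an affine seminorm. If $R+C=\rho(\cdot,1)$, then $R$ is convex and $|R(\beta)+C-\rho(\beta,0)|\le\rho(0,1)$.

Conversely, let $R$ be convex with $|R-\sigma|\le C$. Let $L(\beta)=R(\beta_1)+g^\top(\beta-\beta_1)$ support $R$ at $\beta_1$. From $L\le\sigma+C$ and homogeneity, we get $|g^\top\beta|\le\sigma(\beta)$ for all $\beta$. Hence $L(0)\ge R(\beta_1)-\sigma(\beta_1)\ge-C$, and
\[
-(L(\beta)+C)\le-g^\top\beta\le\sigma(\beta)\le R(\beta)+C .
\]
Thus $|L+C|\le R+C$, with equality at $\beta_1$, and Lemma \ref{lem:aff} applies.

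(ii) The function $\sqrt{r^2+\Pi(\beta)}$ is an affine seminorm exactly when $\sqrt\Pi$ is one. In one direction set $r=0$, and in the other use that the Euclidean norm of a pair of seminorms is a seminorm. For the example, let $C$ be the displayed constant. Then
\[
\Pi(\beta)=\max_{g\in\partial\sigma(0)}\Big\{\lambda\Big\|\beta-\theta+\frac g{2\lambda}\Big\|_2^2+\Big(C-\frac{\|g\|_2^2}{4\lambda}\Big)\Big\}.
\]
Each term is the squared Euclidean norm of an affine map of $\beta$. So $\sqrt\Pi$ is a finite-valued supremum of affine seminorms.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lasso}}]
Let $J$ be the lasso objective, and suppose that the worst-case risk is $V=\varphi\circ J$ with $\varphi$ strictly increasing. As for $S_z$ in the proof of Theorem \ref{thm:char}, $\sqrt V$ is an affine seminorm. So it is convex and grows at most linearly.

If $\mathbf Xv\ne0$, then $J(tv)$ is continuous and of exact order $t^2$. Hence $\varphi(u)=O(u)$ as $u\to\infty$. If $v\ne0$ and $\mathbf Xv=0$, then $J(tv)$ is of exact order $|t|$. The convex function $t\mapsto\sqrt{V(tv)}$ is then $O(|t|^{1/2})$ as $|t|\to\infty$, so it is constant. This contradicts the strict monotonicity of $\varphi$.
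\end{proof}

\section{Proof of Results in Classification}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:class}}]
We specify observations by their value of $\xi$, taking $y=-1$. For each dataset the worst-case risk $V(\beta)$ is finite and convex, hence continuous. For $\beta\ne0$, every $m>0$ is the loss of some observation. On $(0,\infty)$, the function $F(\cdot,\beta)$ is at least $m$ and is midpoint concave by \eqref{eq:rule}. It is therefore concave and continuous \cite{bd}.

Let $\beta_1,\beta_2$ be linearly independent and let $m_1,m_2>0$. For $\lambda\in[0,1]$, write $\bar\beta=\lambda\beta_1+(1-\lambda)\beta_2$ and $\bar m=\lambda m_1+(1-\lambda)m_2$. Choose $\xi,\eta$ with $\beta_j^\top\xi=m_j$ and $\beta_j^\top\eta=-1$ for $j=1,2$. The dataset with one point $N\xi$ and $N-1$ points $N\eta$ satisfies
\[
L_N(\bar\beta)=\frac1N\ell(N\bar m)+\frac{N-1}N\ell(-N)\longrightarrow\bar m
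\]
for every $\lambda$. Passing to the limit in the convexity inequality for $V$ gives
\begin{equation}\label{eq:joint}
F(\bar m,\bar\beta)\le\lambda F(m_1,\beta_1)+(1-\lambda)F(m_2,\beta_2).
\end{equation}

In particular, $F(m,\cdot)$ is convex, and so continuous, on each line that misses the origin. Given $\beta\ne0$, take $v$ independent of $\beta$. Apply \eqref{eq:joint} to $\beta+(1-\lambda)\varepsilon v$ and $\beta-\lambda\varepsilon v$, and let $\varepsilon\to0$. This shows that $F(\cdot,\beta)$ is also convex. Hence
\[
F(m,\beta)=A(\beta)m+R(\beta)\quad\text{for }m>0,\ \beta\ne0,\qquad\text{with }A\ge1,\ R\ge0 .
\]

Taking $\lambda=1/2$ and $m_1\to\infty$ in \eqref{eq:joint} gives $A((\beta_1+\beta_2)/2)\le A(\beta_1)$. With $\beta_2=2\beta-\beta_1$, this says that $A(\beta)\le A(\beta_1)$ for every independent pair $\beta,\beta_1$. Since $d\ge2$, the function $A$ is constant.

For the one-point dataset $\xi=0$, we have $V(\beta)=A\ell(0)+R(\beta)$ for $\beta\ne0$, and $V(0)=\ell(0)>0$. Continuity at $0$ forces $A=1$. With $R(0)=0$, the function $R=V-\ell(0)$ is convex.

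Thus $V(\beta)=L_N(\beta)+R(\beta)$ for every dataset with $L_N(\beta)>0$. The case $L_N(\beta)=0$ occurs only for the hinge loss and $\beta\ne0$. There, take a one-point dataset with $\beta^\top\xi=-1$. Continuity gives $F(0,\beta)=\lim_{t\uparrow1}(1-t+R(t\beta))=R(\beta)$, as required.

For $t\in(0,1)$, both losses satisfy $\ell(tu)\ge t\ell(u)$. For the logistic loss this is the inequality $(1+e^u)^t\le1+e^{tu}$. Hence $V(t\beta)\ge tV(\beta)$. Using one-point datasets with $\beta^\top\xi\to-\infty$, we get $R(t\beta)\ge tR(\beta)$. Convexity and $R(0)=0$ give the reverse inequality. So $R$ is sublinear.

The converse is the usual argument for convex Lipschitz losses \cite{ske}. The set $\partial R(0)$ is compact, contains $0$, and has support function $R$. In particular, $c$ is a cost. Since $\ell$ is nondecreasing and $1$-Lipschitz, a move of cost $t$ raises the loss by at most $tR(\beta)$. This gives the upper bound, which is attained without moving if $R(\beta)=0$. Otherwise choose $k\in\partial R(0)$ with $\beta^\top k=R(\beta)$, and move each $\xi_i$ to $\xi_i+(\delta/\varepsilon)k$ with probability $\varepsilon$. The budget is at most $\delta$. As $\varepsilon\to0$ the risk tends to $L_N(\beta)+\delta R(\beta)$, because $\ell(u)/u\to1$ as $u\to\infty$.
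\end{proof}

\section{Useful Results on Convex Functions}

We have used the Bernstein--Doetsch theorem \cite{bd} in the following form: a real-valued midpoint concave function on an open interval that is bounded below is concave and continuous. The facts on affine seminorms are elementary.

\begin{lemma}\label{lem:aff}
For $R:\R^n\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(1)] $R$ is an affine seminorm.
\item[(2)] For every $\xi$ there is an affine function $L$ with $|L|\le R$ and $L(\xi)=R(\xi)$.
\item[(3)] $R$ is a supremum of absolute values of affine functions.
\end{enumerate}
Finite-valued suprema and finite-valued pointwise limits of affine seminorms are affine seminorms. An affine seminorm that vanishes at the origin is a seminorm.
\end{lemma}

\begin{proof}
The Hahn--Banach theorem at $(\xi,1)$ shows that (1) implies (2), and (2) clearly implies (3). Under (3), extend each affine function to a linear form on $\R^{n+1}$. The supremum of the absolute values of these forms is subadditive and absolutely homogeneous. It is finite on the spanning set $\R^n\times\{1\}$, so it is a seminorm, which gives (1).

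The claim on suprema follows from (3). If $\rho_j(\cdot,1)\to R$ pointwise, then $\limsup_j\rho_j$ is a seminorm by the same spanning argument, and it restricts to $R$. Finally, if $R(0)=0$, then every affine function in (3) is linear.
\end{proof}

\end{document}
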